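# A Short Proof of Type-I Error Control for the Dynamic Generalized Covariance Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic generalized covariance measure (dGCM) of Wieck-Sosa, Haddad, and Ramdas tests conditional independence from one realization of a nonstationary time series. Their main theorem gives uniform asymptotic Type-I error control. Its proof relies on a high-dimensional strong Gaussian approximation, on estimation of local long-run covariances, and on a second Gaussian coupling.

We give a short, self-contained proof that uses none of these tools. The rolling-window covariance of the bootstrap is an approximate Stein kernel for the partial sum process, so one interpolation compares the statistic directly with its bootstrap. The proof covers every norm, dimension, window size, and regression rate in the original theorem. It also gives a finite-sample bound and removes the total variation condition on nonstationarity. We use one condition on the inputs that the original statement omits and that follows from the authors' revised assumptions. A counterexample shows that the statement is false without a condition of this kind.

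## Contents

1 Introduction
2 The dGCM Test
3 Assumptions and the Main Result
4 The Compatibility Assumption
5 Future Work
A Extensions
B Auxiliary Lemmas
C Proofs

## 1 Introduction

The generalized covariance measure of Shah and Peters [SP20] tests conditional independence (CI) of $X$ and $Y$ given $Z$ by summing products of regression residuals. Wieck-Sosa, Haddad, and Ramdas [WHR25a] extended it to nonstationary nonlinear time series. Their dGCM test compares the largest partial sum of the residual products with a Gaussian bootstrap built from rolling windows. Their Theorem 3.1 asserts that the test has asymptotic level $\alpha$, uniformly over a large class of null distributions. Our aim is to prove that theorem by elementary means.

**The existing proof.** The only proof we know of is the authors' own, and their revised paper [WHR25b] keeps its main ingredients. After removing the regression errors, it calls on four results of Mies and Steland [MS23]:

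- a strong Gaussian approximation for high-dimensional nonstationary series, which rests on the central limit theorem of Eldan, Mikulincer, and Zhai [EMZ20];
- a Rosenthal-type inequality for dependent vectors;
- consistency of the rolling-window estimator of the cumulative local long-run covariance;
- a coupling of Gaussian processes whose cumulative covariances are close.

**Our approach.** We never identify the covariance that the bootstrap estimates. Deleting one window from the partial sum process and applying Taylor's formula produces the bootstrap covariance itself, up to boundary terms. It is then enough to show that this covariance has small variance. One covariance inequality handles all of the temporal dependence, including that in the regression terms. Beyond elementary inequalities, the only facts we take as known are martingale convergence, Doob's $L^2$ inequality, and Gaussian integration by parts.

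**A missing assumption.** The hypotheses of [WHR25a] do not say how the inputs driving the errors relate to the inputs seen by the regression estimators. Read literally, the theorem is false for this reason; see Subsection 4.2. The revision [WHR25b] adds nesting and conditional independence requirements. We prove the theorem under Assumption 3.3, which those requirements imply. Every other hypothesis we use is contained in the original statement. The rate conditions we quote are those of [WHR25a].

**Related work and sources of ideas.** Deleting a dependent neighborhood before expanding is due to Stein [Ste72]; see Chen and Röllin [CR10] for a general formulation. Its combination with Slepian interpolation appears in Röllin [Röl13] and in Chernozhukov, Chetverikov, and Kato [CCK13]. The closest method is that of Zhang and Cheng [ZC14]. They combine a leave-one-block-out argument with approximation by $M$-dependent sequences to obtain a Gaussian approximation, and build a blockwise bootstrap theory on it. Here the deleted blocks are the bootstrap's own windows, which makes a separate Gaussian approximation unnecessary.

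Our auxiliary lemmas are versions of known tools. The covariance inequality is in the style of Efron and Stein [ES81] and Chatterjee [Cha08]. The maximal inequality is the Rademacher–Menshov argument; see Móricz [Mór76]. Exponential smoothing of a maximum follows [Cha05; CCK13]. The expansion of the residual products comes from [SP20], and the use of an offset instead of anti-concentration follows [MS23]; see also Deng [Den20].

Several recent papers treat neighboring problems. Liu, Yang, and Zhou [LYZ25] give Wasserstein and convex-set approximations for nonstationary sums. Jirak, Peer, and Wu [JPW26] use resampled inputs and interpolation to obtain sharp rates over rectangles for stationary sums. Shi and Shah [SS26] study a different CI test for time series, whose oracle scores are martingale differences of fixed dimension.

**Paper outline.** Section 2 describes the test and the idea of the proof. Section 3 states the assumptions and results. Section 4 examines Assumption 3.3, and Section 5 lists open questions. Section A gives two extensions. The complete proof is in Sections B and C.

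## 2 The dGCM Test

### 2.1 Setting and notation

We suppress the sample size $n$ and the distribution $P$ where possible. There are $T$ usable times and $D$ dimension/time-offset tuples $m$. Each tuple selects scalar variables $X_{t,m}$ and $Y_{t,m}$, and $\boldsymbol Z_t$ is the conditioning vector. Let $L$ be the window size and $N=T-L+1$. We shift time so that the usable times are $\mathcal T=\{2-L,\dots,N\}$. The set $\mathcal T_{n,L}$ of [WHR25a] then becomes $[N]=\{1,\dots,N\}$.

The window ending at $t$ is $I_t=\{t-L+1,\dots,t\}$. For a sequence $(a_t)$ and a set of times $J$, write $a(J)=\sum_{t\in J}a_t$.

We use $|\cdot|$ for the Euclidean and Frobenius norms and $|\cdot|_p$ for the $\ell_p$ norm. A *path* is an element $w=(w_s)_{s\in[N]}$ of $(\mathbb R^D)^N$, with norm $|w|_{\max}=\max_s|w_s|$. For an array $A=(A_{s,s'})$ of $D\times D$ matrices, put $|A|_{\max}=\max_{s,s'}|A_{s,s'}|$. For a random element $U$ of a normed space, $\|U\|_r$ is the $L^r$ norm of its norm.

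### 2.2 The null hypothesis and the testing procedure

The null hypothesis is

$$X_{t,m}\perp\!\!\!\perp Y_{t,m}\mid \boldsymbol Z_t\quad\text{for all } t\in\mathcal T\text{ and all }m. \tag{1}$$

Let $f_{t,m}(\boldsymbol Z_t)$ and $g_{t,m}(\boldsymbol Z_t)$ be the conditional means of $X_{t,m}$ and $Y_{t,m}$ given $\boldsymbol Z_t$. Let $\varepsilon_{t,m}$ and $\xi_{t,m}$ be the corresponding regression errors. Estimates $\hat f_{t,m}$ and $\hat g_{t,m}$ have prediction errors

$$w^f_{t,m}=(f_{t,m}-\hat f_{t,m})(\boldsymbol Z_t),\qquad w^g_{t,m}=(g_{t,m}-\hat g_{t,m})(\boldsymbol Z_t).$$

The error products $R_t\in\mathbb R^D$ and residual products $\hat R_t\in\mathbb R^D$ have coordinates

$$R_{t,m}=\varepsilon_{t,m}\xi_{t,m},\qquad \hat R_{t,m}=(\varepsilon_{t,m}+w^f_{t,m})(\xi_{t,m}+w^g_{t,m}).$$

Under (1), conditioning on $\boldsymbol Z_t$ gives $\mathbb ER_t=0$.

The bootstrap draws independent vectors from $\mathcal N(0,L^{-1}\hat R(I_t)\hat R(I_t)^\top)$. These can be written as $\zeta_tL^{-1/2}\hat R(I_t)$, where the $\zeta_t$ are iid standard normal and independent of everything else. Fix $p\in[2,\infty]$. The observed path, the bootstrap path, and the test functional are

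$$\hat W_s=\frac{\hat R([s])}{\sqrt N},\qquad \hat W^*_s=\frac1{\sqrt{NL}}\sum_{t=1}^s\zeta_t\hat R(I_t),\qquad S(w)=\max_{s\in[N]}|w_s|_p .$$

Define $W$ and $W^*$ in the same way, with $R$ in place of $\hat R$. Let $\mathbb P^*$ and $\mathbb E^*$ denote integration over the multipliers alone. The bootstrap quantile is

$$\hat q_{1-\alpha}=\inf\{x:\mathbb P^*(S(\hat W^*)>x)\le\alpha\}.$$

Given small offsets $\nu,\tau>0$, the test rejects when $S(\hat W)>\hat q_{1-\alpha+\nu}+\tau$.

### 2.3 Main ideas of the proof

As an informal guide, take $D=1$ and consider only the endpoint $W_N$. Let $B_t=N^{-1/2}R(I_t)$. Each time lies in $L$ windows, so $W_N\approx L^{-1}\sum_tB_t$. A window interacts with the rest of the series mainly near its two ends, so $\mathbb E[B_t\,\phi(W_N-B_t)]$ is small for smooth $\phi$. Taylor's formula then gives

$$\mathbb E[W_N\phi(W_N)]\approx\mathbb E\Big[\phi'(W_N)\,\frac1L\sum_tB_t^2\Big].$$

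The factor $L^{-1}\sum_tB_t^2$ is the bootstrap variance. Thus the data approximately satisfy the Gaussian integration by parts formula, with the bootstrap variance as the variance. If that variance is nearly constant, the two laws are close. Section C carries this out for the whole path.

## 3 Assumptions and the Main Result

### 3.1 Error and prediction processes

Let $\mathcal F_t$ and $\mathcal G_t$ be the σ-fields generated by the inputs of the time-$t$ predictions of $X$ and $Y$, including any randomization of the learners. In the notation of [WHR25a], they are $\sigma(\mathcal H_t^{\hat{\boldsymbol f}})$ and $\sigma(\mathcal H_t^{\hat{\boldsymbol g}})$. The next assumption is the part of Assumptions 3.1–3.4 of that paper that we need.

**Assumption 3.1** (Causal representations). *There are independent random vectors $\eta_k=(\eta^\varepsilon_k,\eta^\xi_k)$, $k\in\mathbb Z$, such that $\varepsilon_{t,m}$ is a measurable function of $(\eta^\varepsilon_k)_{k\le t}$ and $\xi_{t,m}$ is a measurable function of $(\eta^\xi_k)_{k\le t}$. Moreover, $w^f_{t,m}$ is $\mathcal F_t$-measurable, $w^g_{t,m}$ is $\mathcal G_t$-measurable, and*

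$$\mathbb E(\varepsilon_{t,m}\mid\mathcal G_t)=\mathbb E(\xi_{t,m}\mid\mathcal F_t)=0.$$

### 3.2 Assumptions on dependence

For a function $U$ of the inputs, let $U^{(k)}$ be its value when $\eta_k$ is replaced by an independent copy. Put $\Delta_kU=U-U^{(k)}$. The norms of these differences are the functional dependence measures of Wu [Wu05].

**Assumption 3.2** (Decay of temporal dependence). *There are numbers $\vartheta_h,\theta_h\ge0$, equal to zero for $h<0$, and a constant $\Theta$ such that, for all $t,m,k$,*

$$\|\Delta_k\varepsilon_{t,m}\|_\infty\vee\|\Delta_k\xi_{t,m}\|_\infty\le\vartheta_{t-k},\qquad \|\Delta_kR_{t,m}\|_4\le\theta_{t-k},$$

$$\sum_h\vartheta_h\le\Theta,\qquad\sum_h(1+h)\theta_h\le\Theta .$$

Assumption 3.5 of [WHR25a] implies this, with $\Theta$ independent of $n$ and $P$. It gives $\vartheta_h=O(h^{-\bar\beta^\infty})$ with $\bar\beta^\infty>1$, and $\theta_h=O(h^{-\bar\beta^R})$ with $\bar\beta^R>3$.

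**Assumption 3.3** (Compatibility of the inputs). *The σ-fields $\mathcal F_t$ and $\mathcal G_t$ are nondecreasing in $t$. The inputs $(\eta^\varepsilon_k)_{k\le t}$ are mutually independent given $\mathcal G_t$, and the inputs $(\eta^\xi_k)_{k\le t}$ are mutually independent given $\mathcal F_t$.*

This is the condition discussed in the introduction. It allows the errors to depend on the covariates. We need no counterpart of the total variation condition, Assumption 3.6 of [WHR25a].

### 3.3 Main theoretical result

We measure the quality of the regressions by

$$\gamma=\max_{t,m}\|w^f_{t,m}\|_2\|w^g_{t,m}\|_2,\qquad \delta=\max_{t,m}\big(\|w^f_{t,m}\|_2\vee\|w^g_{t,m}\|_2\big),$$

both assumed finite. Throughout, $C$ denotes a constant that depends only on $\Theta$ and may change between occurrences.

**Proposition 3.1** (Finite-sample bound). *Suppose that (1) and Assumptions 3.1–3.3 hold, and that $L\le N$. For $\tau\in(0,1]$, put $\lambda=\tau^{-1}\log(6N)$ and*

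$$\mathcal E=\lambda^3D^{5/2}\sqrt{\frac LN}+\frac{\lambda^2D^{3/2}}L+\lambda D\sqrt N\,\gamma+\lambda\sqrt D\log(6N)\,\delta .$$

*Then, for every $\alpha\in(0,1)$ and $p\in[2,\infty]$,*

$$\mathbb P\big(S(\hat W)>\hat q_{1-\alpha}+\tau\big)\le\alpha+C\sqrt{\mathcal E}.$$

The main theorem follows by substituting the rates. In its statement, $T,D,L,\tau,\nu$ depend on $n$, and $T\to\infty$.

**Theorem 3.1** (Uniform level). *Let $\mathcal P^*_{0,n}$ be collections of distributions satisfying (1) and Assumptions 3.1–3.3 with a common $\Theta$. Suppose that*

$$\sup_{P\in\mathcal P^*_{0,n}}\gamma=o(T^{-1/2}\tau^7D^{-3/2}),\qquad\sup_{P\in\mathcal P^*_{0,n}}\delta=o(\tau^7D^{-5/2}). \tag{2}$$

*Suppose also that $\tau\log T\to0$, $\nu\to0$, and*

$$\log(T)\,D\,\tau^{-2}\Big[(DL/T)^{1/4}+L^{-1/2}+\tau^{7/2}D^{-5/4}\Big]=o(\nu). \tag{3}$$

*Then, for each $\alpha\in(0,1)$ and all sufficiently large $n$,*

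$$\sup_{P\in\mathcal P^*_{0,n}}\mathbb P_P\big(S(\hat W)>\hat q_{1-\alpha+\nu}+\tau\big)\le\alpha .$$

The rates (2) are exactly those of [WHR25a, Theorem 3.1]. Condition (3) is condition (13) of that paper with some nonnegative terms deleted, and $\tau\log T\to0$ follows from its requirement on $\tau$. So our result contains that theorem, once Assumption 3.3 is supplied. The conclusion is slightly stronger, since the original bounds only the limit superior.

## 4 The Compatibility Assumption

The proof of Theorem 3.1 does not use this section.

### 4.1 When the assumption holds

The σ-fields are nested when the regressions use all of the data, or all of the data up to time $t$. These are the two cases described in [WHR25a], and nesting is an explicit requirement in [WHR25b]. The conditional independence holds in each of the following settings.

**Jointly independent inputs.** Suppose that the inputs of the observed processes and of the errors, collected in one vector per time, are independent across time. Each of $\mathcal F_t$ and $\mathcal G_t$ is generated by some coordinates of each vector, together with any independent random seeds. Conditioning on such coordinates preserves independence across time.

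**The revised assumptions.** Assumption 3.4 of [WHR25b], taken with $t'=t$, implies that for every $k\le t$,

$$\eta^\varepsilon_k\perp\!\!\!\perp(\eta^\varepsilon_j)_{j<k}\ \big|\ \mathcal G_t,\eta^\varepsilon_{k+1},\dots,\eta^\varepsilon_t .$$

Work conditionally on $\mathcal G_t$. If $(\eta^\varepsilon_j)_{j\le k}$ is independent of $(\eta^\varepsilon_{k+1},\dots,\eta^\varepsilon_t)$, then the display shows that $(\eta^\varepsilon_j)_{j<k}$ is independent of $(\eta^\varepsilon_k,\dots,\eta^\varepsilon_t)$. Downward induction from $k=t$ gives mutual independence. The argument for $\eta^\xi$ is the same.

### 4.2 A counterexample without the assumption

Here we use the original times $1,\dots,n$, with $D=1$ and no time-offsets. Let $(X_t)_{t\in\mathbb Z}$, $(Y_t)_{t\in\mathbb Z}$, and $(U_t)_{t\ne0}$ be independent uniform signs. Put $U_0=X_0$ and $Z_t=X_{t-1}X_t$. The null holds and both regression functions vanish. Use the predictors

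$$\hat f_t\equiv0,\qquad \hat g_t\equiv n^{-1/4}Z_1\cdots Z_t .$$

All hypotheses of [WHR25a, Theorem 3.1] are satisfied.

- **Observed processes.** The inputs $\eta^X_t=(U_t,Z_t)$, $\eta^Y_t=Y_t$, $\eta^Z_t=Z_t$ are jointly iid. The identity $X_t=U_0Z_1\cdots Z_t$ is a time-varying causal representation.
- **Error processes.** The errors $(\varepsilon_t,\xi_t)=(X_t,Y_t)$ are bounded and iid, and serve as their own inputs. The dependence and total variation conditions are immediate.
- **Conditional means.** Flipping every $X_t$ leaves $Y$ and $Z$ unchanged, so $\mathbb E(\varepsilon_t\mid\mathcal G_t)=0$. Also, $Y_t$ is independent of $\mathcal F_t$.
- **Rates.** We have $\gamma=0$ and $\delta=n^{-1/4}$. Take $L=\lceil n^{1/3}\rceil$, $\tau=(\log n)^{-2}$, and $\nu=(\log n)^{-1}$. The right side of condition (13) in that paper is then $O((\log n)^{-2})$, and its conditions on the window size hold.

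However, $\hat R_t=X_tY_t-n^{-1/4}X_0$, so $S(\hat W)\ge n^{-1/4}\sqrt N-O_P(1)$, which diverges. Doob's inequality gives $\mathbb ES(\hat W^*)^2\le4(1+n^{-1/2}L)=O(1)$, so $\hat q_{1-\alpha+\nu}=O_P(1)$. The rejection probability therefore tends to one.

In this example, given $\mathcal G_t$, any one of the errors up to time $t$ determines all the others. The step of the original proof that fails is the reversed martingale difference property in its Step 1.2.

## 5 Future Work

Proposition 3.1 shows that the offset $\nu$ is not needed for asymptotic validity. Removing $\tau$ by this method would require an anti-concentration bound, and hence some nondegeneracy of the error products. We have not optimized the powers of $D$. It would also be useful to cover data-driven window sizes, since $L$ is deterministic both here and in the original theorem.

## A Extensions

### A.1 The full sum statistic

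Both results also hold for the statistic $S(w)=|w_N|_p$ of [WHR25a, Subsection A.1]. The only change is to take $H(w)=h(w_N)$ in the proof of Lemma B.4.

### A.2 Unbounded series without regression

Suppose that a centered causal series $R_t$ with finite fourth moments is observed directly. Step 1 of Subsection C.1 is then unnecessary, and the other steps use only the coefficients $\theta_h$. Hence Proposition 3.1 holds with $\gamma=\delta=0$ and no $L^\infty$ condition. This gives a level bound for the sequential mean test of [MS23, Section 4] without a total variation assumption.

## B Auxiliary Lemmas

### B.1 Covariance and maximal inequalities

**Lemma B.1.** *Let $U$ and $V$ be square-integrable functions of independent inputs $(\eta_k)_{k\le N}$. Suppose that $U$ takes values in a finite-dimensional normed space, $V$ takes values in its dual, and $\mathbb EU=0$. Then*

$$|\mathbb E\langle U,V\rangle|\le\sum_k\|\Delta_kU\|_2\|\Delta_kV\|_2 .$$

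**Proof of Lemma B.1:** Put

$$U_k=\mathbb E(U\mid\eta_k,\dots,\eta_N)-\mathbb E(U\mid\eta_{k+1},\dots,\eta_N)=\mathbb E(\Delta_kU\mid\eta_k,\dots,\eta_N).$$

Martingale convergence gives $U=\sum_kU_k$ in $L^2$, and Jensen's inequality gives $\|U_k\|_2\le\|\Delta_kU\|_2$. The variable $U_k$ integrates to zero over $\eta_k$, while $V^{(k)}$ does not involve $\eta_k$. Hence $\mathbb E\langle U_k,V\rangle=\mathbb E\langle U_k,\Delta_kV\rangle$. Apply the Cauchy–Schwarz inequality and sum over $k$. □

We record two consequences. In a Euclidean space, taking both arguments equal to $U-\mathbb EU$ gives the Efron–Stein inequality

$$\|U-\mathbb EU\|_2^2\le\sum_k\|\Delta_kU\|_2^2. \tag{4}$$

Also, the expansion $U=\sum_kU_k$ holds in $L^1$ for any centered integrable $U$. Under Assumptions 3.1 and 3.2, it shows that $|\varepsilon_{t,m}|,|\xi_{t,m}|\le\sum_h\vartheta_h\le\Theta$ almost surely. This justifies the moment calculations below.

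**Lemma B.2.** *Let $a_1,\dots,a_M$ be random vectors or matrices with $\|a(J)\|_r\le\sigma\sqrt{|J|}$ for every interval $J\subset[M]$. Then*

$$\Big\|\max_{s\le M}|a([s])|\Big\|_r\le\begin{cases}C\sigma\sqrt M\log(2M),&r=2,\\ C\sigma\sqrt M,&r=4.\end{cases}$$

**Proof of Lemma B.2:** Each $[s]$ is a disjoint union of dyadic intervals of distinct lengths. There are at most $M2^{-j}$ dyadic intervals of length $2^j$ in $[M]$. The largest $|a(J)|$ among them therefore has $L^r$ norm at most $(M2^{-j})^{1/r}\sigma2^{j/2}$. Sum over $j\ge0$ with $2^j\le M$. □

**Lemma B.3.** *For $t\in[T]$, let $M_t$ be the maximum of $N^{-1/2}|R(J)|$ over intervals $J\subset I_t\cap\mathcal T$. Under (1) and Assumptions 3.1 and 3.2,*

$$\|M_t\|_4\le C\sqrt{DL/N}.$$

**Proof of Lemma B.3:** Minkowski's inequality, applied to the sum of squared coordinates, gives

$$\|\Delta_kR_r\|_4\le\sqrt D\,\theta_{r-k}. \tag{5}$$

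For an interval $J\subset\mathcal T$, put $U=R(J)$. Then

$$v:=\sum_k\|\Delta_kU\|_4^2\le D\sum_k\Big(\sum_{r\in J}\theta_{r-k}\Big)^2\le\Theta^2D|J|.$$

Apply (4) to $U$ and to $|U|^2$, using $\Delta_k|U|^2=\langle\Delta_kU,U+U^{(k)}\rangle$. This gives

$$\|U\|_4^4=(\mathbb E|U|^2)^2+\operatorname{Var}(|U|^2)\le v^2+4v\|U\|_4^2 .$$

Hence $\|U\|_4^2\le5v\le CD|J|$. Every interval sum in a window is a difference of two initial sums, so Lemma B.2 with $r=4$ finishes the proof. □

### B.2 Smoothing the rejection region

For a function of a path, $\partial_s$ denotes differentiation in $w_s\in\mathbb R^D$. The norm $|\cdot|_{\rm op}$ of a multilinear form is its supremum over Euclidean unit vectors. With $\lambda$ as in Proposition 3.1, put

$$\Lambda_j=\lambda^jD^{(j-1)/2},\qquad j=1,2,3.$$

**Lemma B.4.** *For every $x\in\mathbb R$ there is a smooth function $F$ on paths such that*

$$\mathbf 1\{S(w)\ge x\}\le F(w)\le\mathbf 1\{S(w)>x-\tau\}. \tag{6}$$

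*Moreover, for $j=1,2,3$, all paths $w,y^1,\dots,y^j$, and all arrays $A$,*

$$|\nabla^jF(w)[y^1,\dots,y^j]|\le C\Lambda_j\prod_{i=1}^j|y^i|_{\max},\qquad |\langle\nabla^2F(w),A\rangle|\le C\Lambda_2\sqrt D\,|A|_{\max}, \tag{7}$$

*where the last pairing is the entrywise inner product.*

**Proof of Lemma B.4:** For $y\in\mathbb R^D$, let $\rho(y)=\mathbb E|y+D^{-1/2}G|_p$, where $G\sim\mathcal N(0,I_D)$. Since $|\cdot|_p\le|\cdot|$, Jensen's inequality and the triangle inequality give $|y|_p\le\rho(y)\le|y|_p+1$.

The function $|\cdot|_p$ is 1-Lipschitz, so its gradient has norm at most one almost everywhere. In the convolution defining $\rho$, put one derivative on $|\cdot|_p$ and the others on the Gaussian density. In unit directions, the first and second derivatives of that density have $L^1$ norms at most $\sqrt D$ and $2D$. Thus $|\nabla^j\rho|_{\rm op}\le2D^{(j-1)/2}$ for $j=1,2,3$.

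Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$h(y)=e^{\rho(\lambda y)-\lambda x},\qquad H(w)=\sum_{s=1}^Nh(w_s),\qquad F=\chi\circ H .$$

If $S(w)\ge x$, then $H(w)\ge1$. If $S(w)\le x-\tau$, then $H(w)\le Ne^{1-\lambda\tau}=e/6<1/2$. This proves (6).

The chain rule gives $|\nabla^jh|_{\rm op}\le C\Lambda_jh$. Mixed derivatives of $H$ at distinct times vanish, so

$$\sum_{s_1,\dots,s_j}|\partial_{s_1}\cdots\partial_{s_j}H|_{\rm op}\le C\Lambda_jH .$$

The derivatives of $\chi$ vanish when $H>1$. Since $\Lambda_1^2\le\Lambda_2$ and $\Lambda_1^3\le\Lambda_1\Lambda_2\le\Lambda_3$, a second use of the chain rule gives

$$\sum_{s_1,\dots,s_j}|\partial_{s_1}\cdots\partial_{s_j}F|_{\rm op}\le C\Lambda_j .$$

Both bounds in (7) follow. For the second, use that the Frobenius norm of a $D\times D$ matrix is at most $\sqrt D$ times its operator norm. □

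## C Proofs

### C.1 Proof of Proposition 3.1

Note that $T\le2N$ and $\log(6N)\le\lambda$. Fix $x\in\mathbb R$ and take $F$ from Lemma B.4. Steps 1–4 prove

$$\mathbb E\,\big|\mathbb E^*F(\hat W^*)-\mathbb EF(\hat W)\big|\le C\mathcal E, \tag{8}$$

with $C$ independent of $x$. Step 5 deduces the level bound.

**Step 1 (Regression Errors):** Write $\hat R_t-R_t=b_t+c_t$, where

$$b_{t,m}=w^f_{t,m}w^g_{t,m},\qquad c_{t,m}=w^g_{t,m}\varepsilon_{t,m}+w^f_{t,m}\xi_{t,m}.$$

The Cauchy–Schwarz inequality gives $\mathbb E|b_t|\le D\gamma$.

To treat $c$, fix $m$, drop it from the notation, and let $s\le t$. By Assumption 3.2, $\varepsilon_s$ is almost surely within $\vartheta_{s-k}$ of its integral over $\eta^\varepsilon_k$, a function that does not involve $\eta_k^\varepsilon$. This bound remains true under almost every conditional law of $(\eta^\varepsilon_k)_{k\le t}$ given $\mathcal G_t$. That law is a product measure by Assumption 3.3. Resampling the $k$th input under it therefore changes $\varepsilon_s$ by at most $2\vartheta_{s-k}$, and $\varepsilon_t$ by at most $2\vartheta_{t-k}$. Since $\mathbb E(\varepsilon_t\mid\mathcal G_t)=0$, Lemma B.1 applied to this law gives

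$$|\mathbb E(\varepsilon_s\varepsilon_t\mid\mathcal G_t)|\le4\sum_k\vartheta_{s-k}\vartheta_{t-k}.$$

Both $w^g_s$ and $w^g_t$ are $\mathcal G_t$-measurable, and $\mathbb E|w^g_sw^g_t|\le\delta^2$. So for every interval $J\subset\mathcal T$,

$$\mathbb E\Big(\sum_{t\in J}w^g_t\varepsilon_t\Big)^2\le4\delta^2\sum_{s,t\in J}\sum_k\vartheta_{s-k}\vartheta_{t-k}\le4\Theta^2\delta^2|J|.$$

The same holds for $w^f\xi$, and hence $\|c(J)\|_2\le C\delta\sqrt{D|J|}$. Lemma B.2 now gives

$$\mathbb E|\hat W-W|_{\max}\le D\sqrt N\gamma+C\sqrt D\log(2N)\,\delta .$$

For the bootstrap paths, Doob's inequality gives

$$\mathbb E^*|\hat W^*-W^*|_{\max}\le2\Big(\frac1{NL}\sum_{t=1}^N|b(I_t)+c(I_t)|^2\Big)^{1/2}\le\frac2{\sqrt N}\sum_{r\in\mathcal T}|b_r|+2\Big(\frac1{NL}\sum_{t=1}^N|c(I_t)|^2\Big)^{1/2}.$$

The second inequality is Minkowski's, using that each $r$ lies in at most $L$ windows. The right side has expectation at most $4D\sqrt N\gamma+C\sqrt D\,\delta$. By (7), $F$ is $C\lambda$-Lipschitz for $|\cdot|_{\max}$. Therefore

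$$\mathbb E|F(\hat W)-F(W)|+\mathbb E|F(\hat W^*)-F(W^*)|\le C\mathcal E. \tag{9}$$

**Step 2 (Deleting One Window):** For $t\in[T]$, define the path $W^{[t]}$, and then the array $K$, by

$$W^{[t]}_s=\frac{R(I_t\cap[s])}{\sqrt N},\qquad K_{s,s'}=\frac1L\sum_{t=1}^TW^{[t]}_s\big(W^{[t]}_{s'}\big)^\top .$$

Each $r\in[N]$ lies in exactly $L$ of the windows $I_1,\dots,I_T$, so $W=L^{-1}\sum_{t=1}^TW^{[t]}$. Also, $|W^{[t]}|_{\max}\le M_t$.

Fix $a\in[0,1]$ and a deterministic path $z$, and put $\Psi=aW+z$. Taylor's formula and (7) give

$$\Big|\nabla F(\Psi)[W^{[t]}]-a\nabla^2F(\Psi)[W^{[t]},W^{[t]}]-\nabla F(\Psi-aW^{[t]})[W^{[t]}]\Big|\le C\Lambda_3M_t^3. \tag{10}$$

The path $W^{[t]}$ is centered and involves only the $R_r$ with $r\in I_t$. The path $\Psi-aW^{[t]}$ involves only the others. Apply Lemma B.1 with the norm $|\cdot|_{\max}$ to $U=W^{[t]}$ and $V=\nabla F(\Psi-aW^{[t]})$. By (5) and (7),

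$$\big|\mathbb E\nabla F(\Psi-aW^{[t]})[W^{[t]}]\big|\le\frac{C\Lambda_2D}N\sum_k\sum_{r\in I_t}\sum_{r'\notin I_t}\theta_{r-k}\theta_{r'-k}.$$

For fixed lags $h,h'\ge0$, at most $|h-h'|$ integers $k$ satisfy both $k+h\in I_t$ and $k+h'\notin I_t$. The triple sum is thus at most $\sum_{h,h'}|h-h'|\theta_h\theta_{h'}\le\Theta^2$.

Take expectations in (10), sum over $t$, and divide by $L$. Lemma B.3 yields

$$\big|\mathbb E\nabla F(\Psi)[W]-a\,\mathbb E\langle\nabla^2F(\Psi),K\rangle\big|\le C\Big(\frac{\Lambda_2D}L+\Lambda_3D^{3/2}\sqrt{\frac LN}\Big)\le C\mathcal E. \tag{11}$$

**Step 3 (Concentration of the Bootstrap Covariance):** For $t\in[N]$, put $B_t=N^{-1/2}R(I_t)$ and $Q_t=L^{-1}B_tB_t^\top$. Given the data, $W^*$ is a centered Gaussian path with covariance array

$$K^*_{s,s'}=Q([s\wedge s']).$$

Let $\bar K=\mathbb EK^*$. We show that both $K$ and $K^*$ are close to $\bar K$.

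First compare $K_{s,s'}$ and $K^*_{s,s'}$ term by term, taking $s\le s'$ by symmetry. The terms with $L\le t\le s$ agree, and there is no contribution to either from $t\ge s+L$. Fewer than $2L$ indices remain, and each contributes at most $2M_t^2/L$ to the difference. By the Cauchy–Schwarz inequality and Lemma B.3,

$$\mathbb E|K-K^*|_{\max}\le\frac2L\,\mathbb E\Big(2L\sum_{t=1}^TM_t^4\Big)^{1/2}\le CD\sqrt{\frac LN}.$$

Next, $\|\Delta_k(B_tB_t^\top)\|_2\le2\|B_t\|_4\|\Delta_kB_t\|_4$. For an interval $J\subset[N]$, Lemma B.3 and (5) therefore give

$$\|\Delta_kQ(J)\|_2\le\frac{CD\sqrt L}N\,\omega_k,\qquad\text{where }\ \omega_k=\frac1L\sum_{t\in J}\sum_{r\in I_t}\theta_{r-k}.$$

We have $\omega_k\le\Theta$ and $\sum_k\omega_k\le\Theta|J|$. By (4), $\|Q(J)-\mathbb EQ(J)\|_2\le CD\sqrt{L|J|}/N$. Lemma B.2 then gives

$$\mathbb E|K^*-\bar K|_{\max}\le CD\sqrt{L/N}\,\log(2N).$$

Combining the two estimates,

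$$\Lambda_2\sqrt D\,\big(\mathbb E|K-\bar K|_{\max}+\mathbb E|K^*-\bar K|_{\max}\big)\le C\lambda^3D^2\sqrt{L/N}\le C\mathcal E. \tag{12}$$

**Step 4 (Interpolation):** Let $G$ be a centered Gaussian path, independent of the data, with any deterministic covariance array $A$. For $u\in[0,\pi/2]$, put $\Psi_u=W\sin u+G\cos u$. Then

$$\frac d{du}\mathbb EF(\Psi_u)=\cos u\;\mathbb E\nabla F(\Psi_u)[W]-\sin u\;\mathbb E\nabla F(\Psi_u)[G].$$

Gaussian integration by parts, which allows singular $A$, gives

$$\mathbb E\nabla F(\Psi_u)[G]=\cos u\;\mathbb E\langle\nabla^2F(\Psi_u),A\rangle .$$

For the term containing $W$, apply (11) conditionally on $G$. It follows that

$$\Big|\frac d{du}\mathbb EF(\Psi_u)\Big|\le\big|\mathbb E\langle\nabla^2F(\Psi_u),K-A\rangle\big|+C\mathcal E .$$

Write $K-A=(K-\bar K)+(\bar K-A)$, use (7) and (12), and integrate over $u$:

$$|\mathbb EF(G)-\mathbb EF(W)|\le C\mathcal E+C\Lambda_2\sqrt D\,|A-\bar K|_{\max}.$$

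This is a deterministic inequality, valid for every covariance array $A$. We may therefore evaluate it at each realized value of $K^*$, for which $\mathbb EF(G)$ equals $\mathbb E^*F(W^*)$. Taking expectations and using (12) again gives

$$\mathbb E\,|\mathbb E^*F(W^*)-\mathbb EF(W)|\le C\mathcal E .$$

Together with (9), this proves (8).

**Step 5 (Quantiles):** Write the right side of (8) as $\kappa^2$, with $\kappa>0$. We show that the rejection probability is at most $\alpha+2\kappa$. This is trivial if $\alpha+\kappa\ge1$. Otherwise, choose a deterministic $x$ such that

$$\mathbb P(S(\hat W)>x)\le\alpha+\kappa\le\mathbb P(S(\hat W)\ge x),$$

and use the corresponding $F$. By (8) and Markov's inequality, $\mathbb E^*F(\hat W^*)>\mathbb EF(\hat W)-\kappa$ with probability at least $1-\kappa$. On that event, (6) gives

$$\mathbb P^*(S(\hat W^*)>x-\tau)\ge\mathbb E^*F(\hat W^*)>\mathbb P(S(\hat W)\ge x)-\kappa\ge\alpha,$$

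so that $\hat q_{1-\alpha}+\tau\ge x$. Therefore

$$\mathbb P\big(S(\hat W)>\hat q_{1-\alpha}+\tau\big)\le\mathbb P(S(\hat W)>x)+\kappa\le\alpha+2\kappa .$$

□

### C.2 Proof of Theorem 3.1

Put $\ell=\log T$. Condition (3) says that each of

$$r_1=\ell\tau^{-2}D^{5/4}(L/T)^{1/4},\qquad r_2=\ell\tau^{-2}DL^{-1/2},\qquad r_3=\ell\tau^{3/2}D^{-1/4}$$

is $o(\nu)$. In particular, $L/T\to0$. For large $n$ we thus have $L\le N$, $\tau\le1$, $\nu<\alpha$, and $\lambda\le C\ell/\tau$.

The first term of $\mathcal E$ is at most $C\tau\ell\,r_1^2$, and the second is at most $Cr_2^2$. By (2), uniformly over $\mathcal P^*_{0,n}$, the last two terms sum to at most

$$C\big(\ell\tau^6D^{-1/2}+\ell^2\tau^6D^{-2}\big)\le Cr_3^2 .$$

Since $\tau\ell\to0$, we obtain $\sup_P\mathcal E=o(\nu^2)$. Proposition 3.1, applied at level $\alpha-\nu$, now gives

$$\sup_{P\in\mathcal P^*_{0,n}}\mathbb P_P\big(S(\hat W)>\hat q_{1-\alpha+\nu}+\tau\big)\le\alpha-\nu+o(\nu),$$

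which is at most $\alpha$ for all sufficiently large $n$. □
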